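# A Short Convergence Proof for Accelerated Proximal Methods with Noisy Gradients and Approximate Proximal Mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated proximal methods (APM) are often run with stochastic gradients and with proximal subproblems that are solved only approximately. Zhou and Pan (2022) bounded the joint effect of these errors for Bregman divergences on unbounded domains. Their proof uses $\varepsilon$-subdifferential calculus, convex conjugates and a lemma on nonlinear recursions. This work gives a proof that needs none of these tools. We compare the approximate proximal point with one point on the segment joining it to the optimum, and the resulting recursion is linear. The argument has three features: 1) it consists of three lemmas of a few lines each and one telescoping sum; 2) it covers convex and strongly convex objectives, with or without acceleration; 3) its constants improve on those that the original argument yields. We also show that one coefficient printed in the original convex bound is false for general Bregman divergences, and that our coefficient has the right order.

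**Keywords:** Convex Composite Minimization, Accelerated Proximal Methods, Stochastic Gradients, Inexact Proximal Mapping, Three-Point Inequality

## 1. Introduction

Many learning problems take the composite form

$$\min_{x\in\mathcal X} P(x):=f(x)+h(x), \tag{1}$$

with a smooth convex loss $f$ and a convex regularizer $h$. With exact computations, APM solves (1) at the rate $O(1/k^2)$, and the proof is short (Tseng, 2008). The known proofs become much longer when the gradient is noisy and the proximal mapping is approximate.

Zhou and Pan (2022), cited below as [ZP], treat both errors at once. Let $a_i$ be the step sizes, $A_k$ their sum, $\sigma_i^2$ the second moments of the noise and $\varepsilon_i$ the expected proximal errors. Their main theorem [ZP, Theorem 4] has the form

$$\mathbb E[P(y_k)-P(x^\star)]\le\frac1{A_k}\left(\frac32D_\psi(x^\star,x_0)+\frac3\gamma\sum_{i=1}^k a_i^2\sigma_i^2+C\Big(\sum_{i=1}^k\sqrt{a_i\varepsilon_i}\Big)^2\right), \tag{2}$$

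where $D_\psi$ is the Bregman divergence of a $\gamma$-strongly convex, $\xi$-smooth function $\psi$. Its strongly convex counterpart is [ZP, Theorem 6].

The length of their proof comes from representing the proximal error by a residual vector. Constructing this vector requires $\varepsilon$-subdifferentials. The vector is then multiplied by the unknown distance to the optimum, which has to be bounded by a separate argument. We never construct it and work with function values throughout. Our contributions are the following.

- We prove (2) with $C=\frac32+\frac92\,\xi/\gamma$, for the same algorithm, step sizes and error model. The whole proof consists of Lemmas 1–3 and Theorems 1 and 3.

- We correct the coefficient. The value printed in [ZP] is $C=\frac94+4\sqrt{\xi/\gamma}$, while the argument there yields $C=\frac94+6\,\xi/\gamma$. Our value is always smaller than the latter. Proposition 1 refutes the printed value and shows that linear growth in $\xi/\gamma$ is necessary.

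- For every quadratic $\psi$, which includes the Euclidean and Mahalanobis distances, the same proof gives $C=6$. This is smaller than the printed value and does not depend on $\xi/\gamma$.

- After one lemma is replaced, the proof gives [ZP, Theorem 6] as printed, with $6$ in place of $25/4$. The other theorems of [ZP] follow as by-products.

### 1.1 Related Work

The combination of $\varepsilon$-subdifferentials with a nonlinear recursion comes from Schmidt et al. (2011). It also underlies the recent analysis of inexact stochastic FISTA by Salzo (2025). Hien et al. (2019) handle inexact Bregman steps through the exact proximal point and the three-point identity, but they assume bounded iterates or an adaptive accuracy rule. Barré et al. (2021) give a Lyapunov proof for a different, Euclidean method, which needs a primal–dual pair from the inner solver. None of these results contains (2), and we know of no proof of (2) other than that of [ZP].

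Each of our ingredients has a precedent.

- Lemma 1 is the usual estimate for the method of Auslender and Teboulle (2006), in the form given by Tseng (2008).
- Lemma 2 is the textbook derivation of the three-point inequality (Chen and Teboulle, 1993) by moving along a segment, stopped before the limit is taken. Its closest relative is the approximate optimality condition that Schlisselberg et al. (2025) use for smooth subproblems on bounded domains.
- Centering the noise at the noiseless proximal point, as in Lemma 3, is done by Cohen et al. (2018), Kulunchakov and Mairal (2019) and [ZP].
- Absorbing an error into a factor slightly below one, by means of a free parameter, is an idea from the Euclidean analyses of Catalyst (Lin et al., 2018; Kulunchakov and Mairal, 2019).

What we add is the observation that the position on the segment can itself serve as this free parameter. This works in any norm and makes the exact solution of the noisy subproblem unnecessary.

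Sections 2 and 3 fix the notation and the algorithm. Section 4 proves the convex bound and Section 5 the strongly convex bound. Section 6 treats bounded variance models, and Section 7 concludes.

## 2. Notation and Preliminaries

Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with dual norm $\|\cdot\|_*$, and let $\mathcal X\subseteq\mathbb R^n$ be closed and convex. The function $h$ is proper, closed and convex on $\mathcal X$, and $x^\star$ is a solution of (1). The function $f$ is differentiable, convex and $L$-smooth:

$$0\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2,\qquad x,y\in\mathcal X.$$

**Definition 1 (Bregman Divergence).** For a continuously differentiable $\psi$, put $D_\psi(x,y):=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$.

As in [ZP], there are constants $0<\gamma\le\xi$ with

$$\frac\gamma2\|x-y\|^2\le D_\psi(x,y)\le\frac\xi2\|x-y\|^2,\qquad x,y\in\mathcal X. \tag{3}$$

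Set $\kappa:=1$ if $\psi$ is quadratic and $\kappa:=\xi/\gamma$ otherwise. Then

$$D_\psi\big(v+t(x-v),v\big)\le\kappa t^2D_\psi(x,v),\qquad x,v\in\mathcal X,\ t\in[0,1]. \tag{4}$$

This is an identity for quadratic $\psi$, and otherwise it follows from the two sides of (3). It is a case of the triangle scaling property of Hanzely et al. (2021).

We use one textbook fact (Beck, 2017, Theorem 5.25). A proper, closed, $\gamma$-strongly convex function $\phi$ on $\mathcal X$ has a unique minimizer $u$, and

$$\phi(v)-\phi(u)\ge\frac\gamma2\|v-u\|^2,\qquad v\in\mathcal X. \tag{5}$$

## 3. Inexact APM for Convex Objectives

At step $i$, the oracle returns $\nabla f(x_i)+\eta_i$. The step sizes $a_i>0$ and tolerances $\varepsilon_i\ge0$ are deterministic.

**Algorithm 1** [ZP]. Start from $A_0=0$ and $y_0=v_0=x_0\in\mathcal X$. For $i=1,\dots,k$:

1. Put $A_i=A_{i-1}+a_i$ and $x_i=(A_{i-1}y_{i-1}+a_iv_{i-1})/A_i$.
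2. Find $v_i\in\mathcal X$ with $\mathbb E[\Psi_i(v_i)-\min_{\mathcal X}\Psi_i]\le\varepsilon_i$, where
$$\Psi_i(v):=\langle\nabla f(x_i)+\eta_i,v\rangle+\frac1{a_i}D_\psi(v,v_{i-1})+h(v).$$
3. Put $y_i=(A_{i-1}y_{i-1}+a_iv_i)/A_i$.

We write

$$\delta_i:=a_i\Big(\Psi_i(v_i)-\min_{\mathcal X}\Psi_i\Big),\qquad\sigma_i^2:=\mathbb E\|\eta_i\|_*^2,$$

so that $\delta_i\ge0$ and $\mathbb E\delta_i\le a_i\varepsilon_i$.

**Definition 2 (Centered Noise).** Let $\mathcal F_i$ be the $\sigma$-algebra generated by the first $i$ iterations. The noise is *centered* if $\mathbb E[\eta_i\mid\mathcal F_{i-1}]=0$ for all $i$.

This covers the model of [ZP], in which each $\eta_i$ has mean zero and is independent of the past. The error $\delta_i$ may depend on $\eta_i$ in any way.

## 4. Convergence Analysis

Section 4.1 bounds the optimality gap in terms of the noiseless subproblem. Section 4.2 adds the proximal error, with no assumption on the noise. Sections 4.3 and 4.4 then treat bounded and unbounded domains, independently of each other.

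### 4.1 Optimality Gap

Define the gap and the potential by

$$G_i:=P(y_i)-P(x^\star),\qquad V_i:=A_iG_i+D_\psi(x^\star,v_i).$$

Both terms of $V_i$ are non-negative, and $V_0=D_\psi(x^\star,x_0)$. Also define

$$\ell_i(v):=f(x_i)+\langle\nabla f(x_i),v-x_i\rangle+h(v),\qquad\phi_i(v):=a_i\ell_i(v)+D_\psi(v,v_{i-1}).$$

The function $\ell_i$ is convex and satisfies $\ell_i\le P$. The function $\phi_i$ is determined by the first $i-1$ iterations, and $\phi_i-\psi$ is convex. Since $F_i:=\phi_i+a_i\langle\eta_i,\cdot\rangle$ differs from $a_i\Psi_i$ by a constant,

$$F_i(v_i)\le F_i(z)+\delta_i\qquad\text{for all }z\in\mathcal X. \tag{6}$$

**Lemma 1.** *If $a_i^2/A_i\le\gamma/L$, then*

$$A_iG_i\le V_{i-1}+\phi_i(v_i)-\phi_i(x^\star). \tag{7}$$

**Proof.** We have $y_i-x_i=\frac{a_i}{A_i}(v_i-v_{i-1})$. Smoothness of $f$, followed by convexity of $\ell_i$, the bound $\ell_i\le P$ and (3), gives

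$$A_iP(y_i)\le A_i\ell_i(y_i)+\frac{La_i^2}{2A_i}\|v_i-v_{i-1}\|^2\le A_{i-1}P(y_{i-1})+\phi_i(v_i).$$

Add $\phi_i(x^\star)\le a_iP(x^\star)+D_\psi(x^\star,v_{i-1})$ and subtract $A_iP(x^\star)$. ∎

**Remark 1.** In [ZP, Section 4.1], $G_k$ first denotes a larger quantity $U_k-L_k$. The proofs there, from the first line of the proof of Lemma 4 onward, use $G_k=P(y_k)-P(x^\star)$, as we do. The bound could not hold for the larger quantity: with $f=h=0$ and no errors, $U_k-L_k=D_\psi(x^\star,x_0)/a_k$.

### 4.2 Generic One-Step Bound

The next lemma takes the place of the $\varepsilon$-subdifferential calculus.

**Lemma 2.** *Let $F-\psi$ be proper and convex on $\mathcal X$, and let $v\in\mathcal X$ satisfy $F(v)\le\inf_{\mathcal X}F+\delta$. For $x\in\mathcal X$ and $t\in(0,1]$, put $z=v+t(x-v)$. Then*

$$F(v)+D_\psi(x,v)\le F(x)+\frac{\delta+D_\psi(z,v)}t.$$

**Proof.** The function $F-D_\psi(\cdot,v)$ is convex, because it differs from $F-\psi$ by an affine function. Hence

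$$F(v)-\delta\le F(z)\le(1-t)F(v)+t\big(F(x)-D_\psi(x,v)\big)+D_\psi(z,v).$$

Rearrange and divide by $t$. ∎

**Theorem 1.** *If $a_i^2/A_i\le\gamma/L$, then for every $t\in(0,1]$,*

$$V_i\le V_{i-1}+a_i\langle\eta_i,x^\star-v_i\rangle+\frac{\delta_i+D_\psi\big(v_i+t(x^\star-v_i),v_i\big)}t. \tag{8}$$

**Proof.** By (6), Lemma 2 applies with $F=F_i$, $v=v_i$ and $x=x^\star$. Add its conclusion to (7). ∎

### 4.3 Bounded Domains

On a bounded domain, the last two terms of (8) can be estimated directly, even for biased noise. This gives [ZP, Theorem 3].

**Theorem 2.** *Suppose that $a_i^2/A_i\le\gamma/L$ for all $i$ and $R:=\sup_{x\in\mathcal X}\|x-x^\star\|<\infty$. Then*

$$A_k\mathbb E G_k\le D_\psi(x^\star,x_0)+R\sum_{i=1}^ka_i\mathbb E\|\eta_i\|_*+\sum_{i=1}^k\Big(R\sqrt{2\xi a_i\varepsilon_i}+a_i\varepsilon_i\Big).$$

**Proof.** See Appendix A. ∎

### 4.4 Unbounded Domains

We now allow any $\mathcal X$. Let $u_i$ be the minimizer of $\phi_i$ over $\mathcal X$. It depends continuously on the linear part of $\phi_i$, so it is $\mathcal F_{i-1}$-measurable. Using (6) a second time, now at $u_i$, controls the noise.

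**Lemma 3.** *For every $i$,*

$$a_i\langle\eta_i,u_i-v_i\rangle\le\frac{2a_i^2}\gamma\|\eta_i\|_*^2+\delta_i.$$

**Proof.** Call the left side $N$. By (5) and (6),

$$\frac\gamma2\|u_i-v_i\|^2\le\phi_i(v_i)-\phi_i(u_i)\le N+\delta_i.$$

Young's inequality gives $2N\le\frac{2a_i^2}\gamma\|\eta_i\|_*^2+\frac\gamma2\|u_i-v_i\|^2$. Add the two estimates. ∎

**Theorem 3 (Main Theorem).** *Run Algorithm 1 with centered noise and with $a_i^2/A_i\le\gamma/L$ for all $i$. Then for every $k\ge1$,*

$$A_k\mathbb EG_k\le\mathbb EV_k\le\frac32D_\psi(x^\star,x_0)+\frac3\gamma\sum_{i=1}^ka_i^2\sigma_i^2+\frac{3+9\kappa}2\Big(\sum_{i=1}^k\sqrt{a_i\varepsilon_i}\Big)^2. \tag{9}$$

**Proof.** We may assume that every $\sigma_i$ is finite. Since the $\varepsilon_i$ are only upper bounds and (9) is continuous in them, we may also assume $\varepsilon_i>0$. Put

$$S:=\sum_{i=1}^k\sqrt{a_i\varepsilon_i},\qquad t_i:=\frac{\sqrt{a_i\varepsilon_i}}{3\kappa S}\in(0,1],\qquad\text{so that}\quad\sum_{i=1}^k\kappa t_i=\frac13.$$

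Take $t=t_i$ in (8). By (4), its last term is at most $\delta_i/t_i+\kappa t_iV_i$. With Lemma 3, this gives

$$(1-\kappa t_i)V_i\le V_{i-1}+a_i\langle\eta_i,x^\star-u_i\rangle+\frac{2a_i^2}\gamma\|\eta_i\|_*^2+\Big(1+\frac1{t_i}\Big)\delta_i.$$

Given $\mathcal F_{i-1}$, the inner product has mean zero, and all other terms are non-negative. Taking the conditional expectation and then the full expectation yields

$$(1-\kappa t_i)\,\mathbb EV_i\le\mathbb EV_{i-1}+b_i,\qquad b_i:=\frac{2a_i^2\sigma_i^2}\gamma+\Big(1+\frac1{t_i}\Big)a_i\varepsilon_i. \tag{10}$$

Multiply (10) by $\prod_{j<i}(1-\kappa t_j)\le1$ and sum over $i$. The sum telescopes, and $\prod_{j\le k}(1-\kappa t_j)\ge1-\sum_j\kappa t_j=\frac23$. Therefore

$$\frac23\,\mathbb EV_k\le V_0+\sum_{i=1}^kb_i.$$

Finally, $\sum_ia_i\varepsilon_i\le S^2$ and $\sum_ia_i\varepsilon_i/t_i=3\kappa S^2$, which gives (9). ∎

**Remark 2.** The choice $a_i=\gamma(i+1)/(2L)$ gives $A_k=\gamma k(k+3)/(4L)$ and the accelerated rate. The choice $a_i=\gamma/L$ gives the non-accelerated rate. The numbers $t_i$ occur only in the proof, so the algorithm need not know $k$.

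#### 4.4.1 Comparison with the Existing Proof and Bound

Table 1 lists what the two proofs need beyond the error-free estimate of Lemma 1.

**Table 1:** Ingredients of the two proofs.

| Task | [ZP] | This work |
|---|---|---|
| Proximal error | $\varepsilon$-subdifferentials in expectation, their sum rule and a residual vector (Definition 6, Lemmas 2 and 3) | Inequality (6) at one point of a segment |
| Gradient noise | Two auxiliary minimizers and smoothness of the conjugate (Lemma 1, equations (34)–(39)) | Inequality (6) at one auxiliary minimizer |
| Accumulation | A nonlinear recursion for $\mathbb E\lVert x^\star-v_i\rVert$ (Lemma 6, resting on Lemma 1 of Schmidt et al., 2011) | The linear recursion (10) |

We now turn to the coefficient $C$ in (2). Near its end, the proof of [ZP, Theorem 4] reaches the expression

$$\frac32\left(\frac32\sum_ia_i\varepsilon_i+\Big(\sum_i2\sqrt{(\xi/\gamma)\,a_i\varepsilon_i}\Big)^2\right).$$

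This gives $C=\frac94+6\,\xi/\gamma$, but the next line records $\frac94+4\sqrt{\xi/\gamma}$. The following example shows that no proof can give the recorded value for all $\psi$.

**Proposition 1.** *For every integer $m\ge1$, there is a noiseless one-dimensional instance with $\xi/\gamma=m^2$ on which (2) requires $C>m^2/4$. In particular, for $m=20$ it requires $C>100$, whereas $\frac94+4\sqrt{\xi/\gamma}=82.25$.*

**Proof.** Take $\mathcal X=\mathbb R$, $f=0$, $L=1$, $h(x)=|x|$, $a_i=1$, $x_0=m$, $k=m+1$ and

$$\psi(x)=\frac12x^2+\frac{m^2-1}2\max(x-m,0)^2.$$

Then $\gamma=1$, $\xi=m^2$, $x^\star=0$ and $D_\psi(x^\star,x_0)=m^2/2$. The step size condition holds. Let

$$v_i=m+\frac{m+1-i}{m^2},\qquad1\le i\le k.$$

The minimum of $\Psi_1$ is $\Psi_1(m-1)=m-\frac12$, and $\Psi_1(v_1)=m+\frac1m+\frac12$. So we may take $\varepsilon_1=1+\frac1m$. For $i\ge2$ we have $\Psi_i'(v_i)=1+m^2(v_i-v_{i-1})=0$, so we may take $\varepsilon_i=0$.

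The output $y_k$ is the average of $v_1,\dots,v_k$, hence $A_kG_k\ge m(m+1)$. Thus (2) implies $m(m+1)\le\frac34m^2+C(1+\frac1m)$, that is, $C\ge\frac{m^2}4\cdot\frac{m+4}{m+1}$. ∎

The coefficient in (9) is therefore optimal, as a function of $\xi/\gamma$, up to an absolute factor. For quadratic $\psi$ it equals $6$, so the printed bound is true in that case. For non-quadratic $\psi$, we do not determine the exact range of $\xi/\gamma$ in which the printed value remains valid.

## 5. Inexact APM for Strongly Convex Objectives

In this section the norm is Euclidean and $f$ is $\mu$-strongly convex, as in [ZP, Section 5].

**Algorithm 2** [ZP]. Run Algorithm 1 with the following three changes:

$$A_0=1,\qquad x_i=\frac{A_iy_{i-1}+a_iv_{i-1}}{A_i+a_i},\qquad\Psi_i(v)=\langle\nabla f(x_i)+\eta_i,v\rangle+\frac{q_i(v)}{a_i}+h(v),$$

where $q_i(v):=\frac{\mu a_i}2\|v-x_i\|^2+\frac{\mu A_{i-1}}2\|v-v_{i-1}\|^2$.

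### 5.1 Generic One-Step Bound

Put $\theta_i:=a_i/A_i$ and $\Delta_i:=G_i+\frac\mu2\|x^\star-v_i\|^2$. Redefine $\phi_i:=a_i\ell_i+q_i$ and $V_i:=A_i\Delta_i$, and define $F_i$, $\delta_i$ and $u_i$ as before. Then (6) still holds, and only Lemma 1 needs a new proof.

**Lemma 4.** *If $\theta_i\le\sqrt{\mu/L}$, then (7) holds for Algorithm 2.*

**Proof.** Substituting $y_{i-1}=(1+\theta_i)x_i-\theta_iv_{i-1}$ into $y_i=(1-\theta_i)y_{i-1}+\theta_iv_i$ gives

$$y_i-x_i=\theta_i\big(\theta_i(v_i-x_i)+(1-\theta_i)(v_i-v_{i-1})\big).$$

Convexity of $\|\cdot\|^2$ and $L\theta_i^2\le\mu$ imply $\frac{LA_i}2\|y_i-x_i\|^2\le q_i(v_i)$. Hence

$$A_iP(y_i)\le A_i\ell_i(y_i)+q_i(v_i)\le A_{i-1}P(y_{i-1})+\phi_i(v_i).$$

Strong convexity of $f$ gives $\phi_i(x^\star)\le a_iP(x^\star)+\frac{\mu A_{i-1}}2\|x^\star-v_{i-1}\|^2$. Add the two inequalities and subtract $A_iP(x^\star)$. ∎

### 5.2 Convergence Result

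**Theorem 4.** *Run Algorithm 2 with centered noise and with $\theta_i\le\sqrt{\mu/L}$ for all $i$. Then*

$$A_k\mathbb E\Delta_k\le\frac32\Delta_0+\frac3\mu\sum_{i=1}^k\frac{a_i^2}{A_i}\sigma_i^2+6\Big(\sum_{i=1}^k\sqrt{a_i\varepsilon_i}\Big)^2. \tag{11}$$

*In particular, if $\theta_i=\beta$ for all $i$, then*

$$\mathbb EG_k\le(1-\beta)^k\left(\frac32\Delta_0+\frac{3\beta^2}\mu\sum_{i=1}^k(1-\beta)^{-i}\sigma_i^2+6\beta\Big(\sum_{i=1}^k(1-\beta)^{-i/2}\sqrt{\varepsilon_i}\Big)^2\right). \tag{12}$$

**Proof.** Let $\psi_i:=\frac{\mu A_i}2\|\cdot\|^2$, for which $\gamma=\xi=\mu A_i$ and $\kappa=1$. Then $\phi_i-\psi_i$ is convex and $V_i=A_iG_i+D_{\psi_i}(x^\star,v_i)$. The proofs of Theorem 1 and Lemma 3 use only these two facts together with (5)–(7). Both results therefore hold with $\psi_i$ in place of $\psi$.

With the same $S$ and $t_i$ as in Theorem 3, inequality (10) becomes

$$(1-t_i)\,\mathbb EV_i\le\mathbb EV_{i-1}+\frac{2a_i^2\sigma_i^2}{\mu A_i}+\Big(1+\frac1{t_i}\Big)a_i\varepsilon_i.$$

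The telescoping step after (10), with $V_0=\Delta_0$, gives (11). For (12), substitute $A_i=(1-\beta)^{-i}$ and $a_i=\beta A_i$, and use $G_k\le\Delta_k$. ∎

Inequality (12) is [ZP, Theorem 6] with $25/4$ lowered to $6$.

## 6. Extension to Bounded Variance Models

An unbiased gradient estimate computed from a fresh sample has centered noise. Theorems 3 and 4 therefore already cover the bounded variance model, even with an approximate proximal mapping. When the proximal mapping is exact, the constants improve, and we recover [ZP, Theorems 2 and 7–9].

**Theorem 5.** *Suppose that every $\varepsilon_i$ is zero. In the settings of Theorems 3 and 4, respectively,*

$$A_k\mathbb EG_k\le D_\psi(x^\star,x_0)+\sum_{i=1}^k\frac{a_i^2\sigma_i^2}\gamma,\qquad A_k\mathbb E\Delta_k\le\Delta_0+\sum_{i=1}^k\frac{a_i^2\sigma_i^2}{\mu A_i}.$$

**Proof.** Now $v_i$ minimizes $F_i$ almost surely. Put $N:=a_i\langle\eta_i,u_i-v_i\rangle$. Adding (5) for $\phi_i$ and for $F_i$ gives

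$$\gamma\|u_i-v_i\|^2\le N\le a_i\|\eta_i\|_*\|u_i-v_i\|,$$

so $N\le a_i^2\|\eta_i\|_*^2/\gamma$. Letting $t\to0$ in (8) gives $V_i\le V_{i-1}+a_i\langle\eta_i,x^\star-u_i\rangle+N$. Take expectations and sum. For Algorithm 2, replace $\psi$ by $\psi_i$ and $\gamma$ by $\mu A_i$. ∎

## 7. Conclusion

The convergence bounds for inexact APM follow from testing the definition of an approximate minimizer at two points. One lies on the segment toward the optimum and controls the proximal error. The other is the noiseless proximal point and controls the gradient noise. Together they give a linear recursion. This proves the strongly convex theorem of Zhou and Pan as stated, and their convex theorem with a corrected coefficient whose order cannot be improved.

## Appendix A. Omitted Proofs for Section 4

### A.1 Proof of Theorem 2

Put $r_i:=\|x^\star-v_i\|$. By (3), the last term of (8) is at most $\delta_i/t+\xi tr_i^2/2$. Since (8) holds pathwise for all $t$, we may choose $1/t=1+r_i\sqrt{\xi/(2\delta_i)}$, or let $t\to0$ when $\delta_i=0$. Summing over $i$ gives

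$$V_k\le V_0+\sum_{i=1}^k\Big(a_i\langle\eta_i,x^\star-v_i\rangle+r_i\sqrt{2\xi\delta_i}+\delta_i\Big). \tag{13}$$

Take expectations, and use $r_i\le R$ and $\mathbb E\sqrt{\delta_i}\le\sqrt{a_i\varepsilon_i}$. ∎

### A.2 The Generic Bounds in Residual Form

The residual vectors of [ZP] can be read off from (13), which does not need a bounded domain. Choose $e_i$ measurably with $\|e_i\|_*\le1$ and $\langle e_i,x^\star-v_i\rangle=r_i$, for instance the such vector of least Euclidean length. Put $w_i:=\sqrt{2\xi\delta_i}\,e_i/a_i$. Then $\mathbb E\|w_i\|_*^2\le2\xi\varepsilon_i/a_i$, and (13) gives

$$\mathbb EV_k\le V_0+\sum_{i=1}^ka_i\,\mathbb E\big[\langle\eta_i+w_i,x^\star-v_i\rangle+\varepsilon_i\big]$$

whenever the right side is defined. This is [ZP, Theorem 1]. For Algorithm 2, replacing $\xi$ by $\mu A_i$ at step $i$ gives [ZP, Theorem 5].

## References

A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM Journal on Optimization*, 16(3):697–725, 2006.

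M. Barré, A. Taylor, and F. Bach. A note on approximate accelerated forward-backward methods with absolute and relative errors, and possibly strongly convex objectives. arXiv:2106.15536, 2021.

A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3):538–543, 1993.

M. Cohen, J. Diakonikolas, and L. Orecchia. On acceleration with noise-corrupted gradients. In *ICML*, 2018.

F. Hanzely, P. Richtárik, and L. Xiao. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. *Computational Optimization and Applications*, 79:405–440, 2021.

L. T. K. Hien, C. V. Nguyen, H. Xu, C. Lu, and J. Feng. Accelerated randomized mirror descent algorithms for composite non-strongly convex optimization. *Journal of Optimization Theory and Applications*, 2019. arXiv:1605.06892.

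A. Kulunchakov and J. Mairal. A generic acceleration framework for stochastic composite optimization. In *NeurIPS*, 2019. arXiv:1906.01164.

H. Lin, J. Mairal, and Z. Harchaoui. Catalyst acceleration for first-order convex optimization: from theory to practice. *Journal of Machine Learning Research*, 18(212):1–54, 2018.

S. Salzo. The iterates of FISTA converge even under inexact computations and stochastic gradients. arXiv:2511.12665, 2025.

O. Schlisselberg, U. Sherman, T. Koren, and Y. Mansour. The hidden cost of approximation in online mirror descent. arXiv:2511.22283, 2025.

M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. In *NeurIPS*, 2011. arXiv:1109.2415.

P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

[ZP] Q. Zhou and S. J. Pan. On acceleration for convex composite minimization with noise-corrupted gradients and approximate proximal mapping. *Journal of Machine Learning Research*, 23(223):1–59, 2022.
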